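\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator*{\avg}{avg}

\title{Factorial Convergence of Picard--Duhamel Integration\\ for Sobolev Vector Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Picard--Duhamel integration solves $X'=A(t)X+\eps F(X)$ by sweeps that are parallel in time. For $L$-Lipschitz $F$, Bizzi et al.\ bound the error after $k$ sweeps by a multiple of $(\eps Lt)^k/(k+1)!$. We remove the Lipschitz hypothesis and lower the base $\eps Lt$. We introduce a variant that averages $F$ over a radius selected from the residual. It converges factorially for every $F\in W^{1,p}_{\rm loc}$, $p>1$, with linear growth and bounded divergence, for almost every initial state and from every starting guess. The asymptotic base is at most $\eps\int_0^t\spr DF(X(s))\dd s$, where $\spr$ is the spectral radius. This constant is attained, and it also holds for the original scheme when $F$ is Lipschitz. Some modification is necessary: for each finite $p$, we construct a divergence-free $W^{1,p}_{\rm loc}$ field with unique solutions on which the original scheme fails to converge for a set of initial states of positive measure.
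\end{abstract}

\section{Introduction}

Fixed-point methods integrate a differential equation by improving a whole trajectory at once. The evaluations of the vector field within one sweep are independent, so the number of sweeps governs the parallel cost. The PaPi method of Bizzi et al.~\cite{papi} applies this principle to the Duhamel formula of a semilinear system. Their main theorem says that if $\|A(t)\|\le\alpha$ and $F$ is $L$-Lipschitz, then
\begin{equation}\label{eq:papi}
|X^{(k)}(t)-X(t)|\le C\,\frac{L^k(\eps t)^{k+1}}{(k+1)!}\,e^{(\alpha+\eps L)t}.
\end{equation}

This estimate charges every sweep for the largest slope of $F$ anywhere in space, and it says nothing when that slope is infinite. Flows are nevertheless well defined for fields with only an integrable gradient~\cite{dl}. The difficulty is that a typical exact trajectory spends little time where the gradient is large, while the iterates have no such protection.

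We handle this by reading $F$ at a resolution comparable to the current error. That error is unknown and varies by many orders of magnitude along the trajectory. We show that a doubling rule, driven by the residual and using no regularity constant of $F$, tracks it well enough to retain the full factorial rate. Our contributions are the following.
\begin{itemize}
\item We prove an explicit factorial bound in which $\eps Lt$ is replaced by the integral of a mean oscillation of $F$ along the exact trajectory (Theorem~\ref{thm:bound}). For Sobolev fields with $p>1$, this integral is finite for almost every initial state (Theorem~\ref{thm:sobolev}).
\item We bound the asymptotic base by the integrated spectral radius of the Jacobian. This sharpens \eqref{eq:papi}, for almost every initial state, under its own hypotheses and for its own iteration (Theorem~\ref{thm:sobolev}).
\item We give a discrete version that uses finitely many point values of $F$ (Theorem~\ref{thm:discrete}), and we prove that the unmodified iteration can fail for Sobolev fields (Theorem~\ref{thm:counter}).
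\end{itemize}

\section{Related Work}

\textbf{Picard iteration and waveform relaxation.}
The factorial estimate for Lipschitz fields goes back to Lindel\"of~\cite{lindelof}. Estimates that involve the linear part only through its propagator are standard in waveform relaxation~\cite{nevanlinna,botchev}, and we do not claim that feature as new. For linear systems with constant coefficients, Miekkala and Nevanlinna~\cite{mn} describe the superlinear decay by spectral quantities. Our asymptotic bound is a counterpart for nonlinear systems whose Jacobian is only measurable. Beyond the Lipschitz class, convergence is classical under Osgood-type conditions~\cite{wintner,lasalle}, which Sobolev fields need not satisfy. Recently, Wei et al.~\cite{wei} obtained fractional-factorial rates for stochastic equations, where noise regularizes the drift. Lu et al.~\cite{lu} related the conditioning of time-parallel solvers to the stability of differentiable dynamics.

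\textbf{Flows of Sobolev fields.}
Existence and uniqueness of the flow are due to DiPerna and Lions~\cite{dl}; see also Ambrosio~\cite{ambrosio}. We take from Crippa and De Lellis~\cite{cdl} the idea of integrating a maximal function along trajectories, and from Jabin~\cite{jabin} the use of equi-integrability when $p=1$. For $p$ larger than the dimension, Caravenna and Crippa~\cite{cc} prove almost-everywhere uniqueness of trajectories by a one-point Lipschitz estimate. In that range, a factorial bound follows directly from their estimate and Lindel\"of's argument. Below the dimension, Bru\`e, Colombo and De Lellis~\cite{bcd} construct time-dependent fields with additional integral curves, each of which is a fixed point of Picard's map. Error estimates for sequential time stepping appear in~\cite{cortopassi,ciampa}. We know of no earlier factorial bound for a Picard-type iteration in this range.

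\textbf{Adaptive smoothing.}
Comparing one resolution against all coarser ones is in the spirit of Lepski's bandwidth selection~\cite{lepski}. The mean oscillation we use is Calder\'on's maximal function~\cite{calderon}. Our discrete scheme uses the majority-ball estimator of Nemirovski and Yudin, in the form given by Hsu and Sabato~\cite{hs}.

\section{Method}

\subsection{Background}

We work in $\R^n$, with Euclidean norm $|\cdot|$ and operator norm $\|\cdot\|$, and study
\begin{equation}\label{eq:ode}
X'(t)=A(t)X(t)+\eps F(X(t)),\qquad X(0)=X_0,\qquad 0\le t\le T,
\end{equation}
where $\eps>0$. Solutions are absolutely continuous. Throughout, $A$ is bounded and measurable with propagator $\Phi_s^t$, the field $F$ is Borel, and
\begin{equation}\label{eq:standing}
\|\Phi_s^t\|\le e^{a(t-s)}\quad(s\le t),\qquad |F(x)|\le c_F(1+|x|)
\end{equation}
for some $a\ge0$ and $c_F<\infty$. One may always take $a=\alpha$, and one may take $a=0$ when $A+A^\top\le0$.

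For statements about almost every $X_0$, we also assume
\begin{equation}\label{eq:S}
F\in W^{1,1}_{\rm loc}(\R^n;\R^n),\qquad \operatorname{div}F\in L^\infty(\R^n).
\end{equation}
By~\cite{dl,ambrosio}, there is then an essentially unique \emph{regular Lagrangian flow}. This is a measurable map $X(t)=X(t;X_0)$ that solves \eqref{eq:ode} for almost every $X_0$ and satisfies
\begin{equation}\label{eq:compress}
\int\varphi(X(t;X_0))\dd X_0\le C_T\int\varphi(x)\dd x
\quad\text{for all Borel }\varphi\ge0\text{ and }t\le T.
\end{equation}
Every Lipschitz field meets these assumptions, and its flow is the classical one.

\subsection{Picard Iterations}

We describe each iterate by its forcing $v^{(k)}\in L^1([0,T];\R^n)$:
\begin{equation}\label{eq:iterate}
X^{(k)}(t)=\Phi_0^tX_0+\eps\int_0^t\Phi_s^t\,v^{(k)}(s)\dd s.
\end{equation}
The cold start is $v^{(0)}=0$. Any other integrable $v^{(0)}$ is a warm start. The scheme of~\cite{papi}, which we call the \emph{plain scheme}, sets $v^{(k+1)}=F(X^{(k)})$. Given a solution $X$, we measure the error by
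\begin{equation}\label{eq:E}
E_k(t)=\eps\int_0^te^{-as}\,|v^{(k)}(s)-F(X(s))|\dd s,
\qquad\text{so that}\qquad |X^{(k)}(t)-X(t)|\le e^{at}E_k(t).
\end{equation}

\subsection{Averaged Picard--Duhamel Integration}

Write $\avg_B$ for the Lebesgue average over $B$, and put
\[
F_\sigma(y)=\avg_{B(y,n\sigma)}F.
\]
Fix \emph{floors} $\delta_0\ge\delta_1\ge\dots>0$. The sweep from $v^{(k)}$ to $v^{(k+1)}$ uses the levels $\rho_j=2^j\delta_k$, $j\ge0$. It first forms the \emph{probes} and their relative residuals,
\begin{equation}\label{eq:probes}
G_j(t)=F_{4e^{at}\rho_j}\big(X^{(k)}(t)\big),\qquad
\psi_j(t)=\eps e^{-at}\sup_{i\ge j}\frac{|G_i(t)-v^{(k)}(t)|}{\rho_i}.
\end{equation}
It starts at the finest level and moves up one level whenever the accumulated residual reaches $1/3$:
\begin{equation}\label{eq:rule}
s_0=0,\qquad s_{j+1}=\inf\Big\{t\in[s_j,T]:\int_{s_j}^t\psi_j\ge\tfrac13\Big\},\qquad
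v^{(k+1)}=G_j\ \text{ on }[s_j,s_{j+1}),
\end{equation}
with $\inf\emptyset=\infty$. By \eqref{eq:standing}, $\psi_0$ is integrable. Since $\psi_j\le\psi_0$, only finitely many switches occur.

We call this the \emph{averaged scheme}. Substituting $F_\sigma=F$ in the same formulas gives the plain scheme, so we can analyze both together. In all positive results on the plain scheme, $F$ is continuous.

\subsection{Discretization and Parallel Evaluation}\label{sec:discrete}

Let $h=T/N$ and $t_i=ih$. The \emph{sampled scheme} starts cold, has a constant floor $\delta$, and keeps only the levels $0,\dots,J$, with $s_{J+1}=\infty$. On each cell $[t_i,t_{i+1})$, it replaces $G_j$ by a constant chosen as follows. Evaluate $F$ at $M$ fresh independent uniform points of
\[
B\big(X^{(k)}(t_i),\,n\sigma_{ij}\big),\qquad \sigma_{ij}=4e^{at_{i+1}}\rho_j.
\]
Around each of the $M$ values, take the smallest closed ball containing more than half of them, counted with multiplicity. Keep a value whose ball has the least radius.

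All $N(J+1)M$ evaluations in a sweep can be made simultaneously. The prefix integrals of the $\psi_j$ are independent scalar scans, and at most $J$ binary searches in them locate the switching times. The new forcing is constant on at most $N+J$ intervals, so \eqref{eq:iterate} is an affine scan as in~\cite{papi}. We integrate the propagator exactly on these intervals, which has a closed form for constant $A$.

\subsection{Convergence and Error Bounds}

For $\delta\ge0$, define
\begin{equation}\label{eq:ell}
\ell_\delta(x)=\sup_{\sigma\ge\delta,\ \sigma>0}\ \sup_{|y-x|\le\sigma}\frac{|F_\sigma(y)-F(x)|}{\sigma},
\qquad \Lambda_\delta(t)=\eps\int_0^t\ell_\delta(X(s))\dd s.
\end{equation}
Our first theorem is deterministic. It evaluates $\ell_\delta$ only on the exact trajectory.

\begin{theorem}\label{thm:bound}
Assume \eqref{eq:standing}, and let $X$ solve \eqref{eq:ode}. Let $k\ge1$ and $0\le\delta\le\delta_{k-1}$, and suppose $\Lambda_\delta(T)<\infty$. For every $v^{(0)}$ and $t\le T$, with $\Lambda=\Lambda_\delta(t)$,
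\begin{equation}\label{eq:main}
|X^{(k)}(t)-X(t)|\le e^{at}E_k(t)\le e^{at+12\Lambda}\bigg[E_0(t)\frac{(24\Lambda)^k}{k!}+\sum_{j=0}^{k-1}\delta_j\frac{(24\Lambda)^{k-j}}{(k-j)!}\bigg].
\end{equation}
In particular, if $\Lambda_0(T)<\infty$ and $\delta_j=\delta_0/(j!)^2$, then
\begin{equation}\label{eq:factorial}
|X^{(k)}(t)-X(t)|\le\big(E_0(t)+\delta_0\big)\,e^{at+12\Lambda_0(t)}\,\frac{(1+24\Lambda_0(t))^k}{k!}.
\end{equation}
\end{theorem}

For the plain scheme, $\ell_0(x)=\sup_{y\ne x}|F(y)-F(x)|/|y-x|$. There the classical recursion $E_{k+1}'\le\eps\ell_0(X)E_k$ gives the better constants $E_k\le E_0\Lambda_0^k/k!$. This recursion also recovers \eqref{eq:papi}. Indeed, with $a=\alpha$ and a cold start, we have $\ell_0\le L$ and $E_0(t)\le\eps Cte^{\eps Lt}$, where $C=L|X_0|+|F(X_0)|$.

The next theorem is our main result.

\begin{theorem}\label{thm:sobolev}
Assume \eqref{eq:standing} and \eqref{eq:S}, and let $X$ be the regular Lagrangian flow.
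\begin{enumerate}
\item[(a)] Suppose $F\in W^{1,p}_{\rm loc}$ for some $p>1$, or more generally $\|DF\|\log(2+\|DF\|)\in L^1_{\rm loc}$. Use the averaged scheme with $\delta_j=\delta_0/(j!)^2$. For almost every $X_0$, we have $\Lambda_0(T)<\infty$, and for every $v^{(0)}$ and $t\le T$ the iterates satisfy \eqref{eq:factorial} and
\begin{equation}\label{eq:spectral}
\limsup_{k\to\infty}\Big(k!\,\max_{s\le t}|X^{(k)}(s)-X(s)|\Big)^{1/k}\le\eps\int_0^t\spr DF(X(s))\dd s.
\end{equation}
\item[(b)] Suppose $F\in W^{1,p}_{\rm loc}$ is continuous and $p>n$. This includes every Lipschitz field. Then the conclusions of (a) also hold for the plain scheme. If $F$ is Lipschitz and $C^1$, they hold for every $X_0$.
\item[(c)] With no assumption beyond \eqref{eq:standing} and \eqref{eq:S}, the averaged scheme beats every geometric rate in measure. Precisely, fix $c>0$ and a ball $B$, and run $k$ cold-started sweeps with constant floor $e^{-2ck}$. The measure of the set of $X_0\in B$ with $\max_{t\le T}|X^{(k)}(t)-X(t)|>e^{-ck}$ tends to zero as $k\to\infty$.
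\end{enumerate}
\end{theorem}

The bound \eqref{eq:papi} gives $\eps Lt$ on the right of \eqref{eq:spectral}. Thus (b) replaces a norm by a spectral radius, and a supremum over space by an average along the solution.

For the sampled scheme, define the mean oscillations
\[
\omega_R(x)=\frac1R\avg_{B(x,R)}|F-F(x)|,\qquad \omega^*=\sup_{R>0}\omega_R,\qquad
\hat\Lambda(t)=196\,n\,e^{ah}\eps\int_0^t\omega^*(X(s))\dd s.
\]
In the setting of Theorem~\ref{thm:sobolev}(a), $\hat\Lambda(T)$ is finite for almost every $X_0$, by Lemma~\ref{lem:osc} and \eqref{eq:compress}.

\begin{theorem}\label{thm:discrete}
Assume \eqref{eq:standing}, and let $X$ be a solution with $\hat\Lambda(T)<\infty$. Suppose
\[
\delta\ge h\|X'\|_{L^\infty},\qquad 2^J\delta\ge(E_0(T)+\delta)\,e^{36\hat\Lambda(T)}.
\]
With probability at least $1-KN(J+1)2^{-M/2}$, the sampled scheme satisfies, for all $k\le K$ and $t\le T$,
\[
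|X^{(k)}(t)-X(t)|\le e^{at+12\hat\Lambda(t)}\bigg[\underbrace{E_0(t)\frac{(24\hat\Lambda(t))^k}{k!}}_{\text{iteration}}+\underbrace{\delta\big(e^{24\hat\Lambda(t)}-1\big)}_{\text{discretization}}\bigg].
\]
\end{theorem}

For a fixed trajectory, one may therefore take $\delta$ of order $h$ and $J=O(\log N)$. A failure probability $\beta$ then needs $M=O(\log(KN/\beta))$. Appendix~\ref{app:proofs} proves Theorems~\ref{thm:bound}--\ref{thm:discrete}.

\section{Examples}

\subsection{Sharpness of the constant}

Let $A=0$ and $F(x)=Qx$. Averaging preserves $F$, so the plain and averaged schemes coincide. From the cold start,
\[
X^{(k)}(t)-X^{(k-1)}(t)=\frac{(\eps tQ)^kX_0}{k!}.
\]
Since $\limsup_k|Q^kX_0|^{1/k}=\spr Q$ for almost every $X_0$, equality holds in \eqref{eq:spectral}.

At the other extreme, second-order equations such as sine-Gordon have $F(u,w)=(0,\mathcal N(u))$. The Jacobian is nilpotent. The error is then $O(c^k/k!)$ for every $c>0$, even when $\mathcal N$ has only the regularity of Theorem~\ref{thm:sobolev}(a).

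\subsection{Failure of the plain scheme}

\begin{theorem}\label{thm:counter}
Let $1<p<\infty$, let $m>p$ be an integer, and take $n=2m+2$, $A=0$, $\eps=1$ and $T=5$. There is a divergence-free Borel field $F\in W^{1,p}_{\rm loc}(\R^n;\R^n)$ of linear growth with the following properties. Equation \eqref{eq:ode} has exactly one solution for every $X_0$. For $X_0$ in a subset of a unit cube of measure at least $0.97$, the cold-started plain iterates satisfy
\[
\limsup_{k\to\infty}|X^{(k)}(T)-X(T)|\ge1.
\]
\end{theorem}

The construction is in Appendix~\ref{app:counter}. On the same field, the averaged scheme converges factorially for almost every $X_0$.

\subsection{Discussion}

The extension to Sobolev fields has a cost. It needs more evaluations per sweep, and its constants depend on the trajectory. The sampled scheme is first order in $h$. It complements the second-order estimate in~\cite[Theorem~2]{papi}, which assumes bounded second time derivatives of the Duhamel integrands.

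\section{Conclusions}

Factorial convergence of Picard--Duhamel integration extends to Sobolev fields with any exponent $p>1$, once the field is averaged at a scale chosen from the residual. The integrated spectral radius of the Jacobian controls the asymptotic speed. We leave open whether a factorial rate is possible for $W^{1,1}$ or $BV$ fields, and how the cold-started plain scheme behaves between the ranges of Theorems~\ref{thm:sobolev}(b) and~\ref{thm:counter}.

\appendix

\section{Proof of Convergence and Error Bounds}\label{app:proofs}

We begin with three lemmas. The first analyzes one sweep. It assumes no accuracy at all for probes whose radius is too small.

\begin{lemma}\label{lem:sweep}
Let $f,v,G_0,G_1,\dots$ be integrable $\R^n$-valued functions on $[0,T]$. Let $g\ge0$ be integrable, let $\delta>0$, and put
\[
\rho_j=2^j\delta,\qquad \Gamma(t)=\int_0^tg,\qquad D(t)=\delta+\int_0^t|v-f|,\qquad P(t)=\max_{s\le t}e^{-3\Gamma(s)}D(s).
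\]
Suppose that $\psi_j=\sup_{i\ge j}|G_i-v|/\rho_i$ is integrable and that, for almost every $t$ and all $j$,
\begin{equation}\label{eq:H}
D(t)\le4\rho_j\quad\Longrightarrow\quad|G_j(t)-f(t)|\le g(t)\rho_j.
\end{equation}
Define $s_j$ as in \eqref{eq:rule}, and set $v^+=G_j$ and $r=\rho_j$ on $[s_j,s_{j+1})$. Then
\begin{gather}
\int_0^t|v^+-f|\le6\,e^{3\Gamma(t)}\int_0^tgP,\label{eq:sweep}\\
\tfrac12e^{-2\Gamma(t)}D(t)\le r(t)\le3e^{3\Gamma(t)}D(t).\label{eq:track}
\end{gather}
The same holds with only the levels $0,\dots,J$ and $s_{J+1}=\infty$, provided $D(T)\le\rho_J$.
\end{lemma}

\begin{proof}
Write $j(t)$ for the level in use at time $t$.

\emph{Step 1: upper bound on the radius.} Let $I(t)=\int_0^tgr$. We show by induction that $\rho_j\le3D(s_j)+3I(s_j)$ whenever $s_j\le T$. For $j=0$, we have $\rho_0=D(0)$. Suppose $s_{j+1}\le T$. If $D(s_{j+1})>4\rho_j$, then $\rho_{j+1}<D(s_{j+1})$ and the claim follows. Otherwise \eqref{eq:H} applies on $[s_j,s_{j+1}]$ to every level $i\ge j$. Hence $\psi_j\le g+D'/\rho_j$ there. The integral of $\psi_j$ over this interval is $1/3$, so
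\[
\rho_{j+1}-\rho_j=\rho_j\le3\int_{s_j}^{s_{j+1}}(gr+D').
\]
This completes the induction. Thus $r\le3D+3I$, and $I'\le3gD+3gI$. Gr\"onwall's inequality gives
\begin{equation}\label{eq:I}
I(t)\le3e^{3\Gamma(t)}\int_0^tg\,e^{-3\Gamma}D\le3e^{3\Gamma(t)}\int_0^tgP.
\end{equation}
Since $D$ is nondecreasing, the middle expression is at most $D(t)(e^{3\Gamma(t)}-1)$. This proves the upper bound in \eqref{eq:track}.

\emph{Step 2: lower bound on the radius.} The set $O=\{t:D(t)>r(t)\}$ meets each $[s_j,s_{j+1})$ in an interval, so it has finitely many components. Let $s$ be the left endpoint of one. We have $0\notin O$. Every point of $O$ has a left neighborhood in $O$, because $D$ is continuous and $r$ is nondecreasing. Hence $s\notin O$, and right-continuity of $r$ gives $D(s)=r(s)$.

For $u$ in this component, choose $i$ with $\rho_i<D(u)\le2\rho_i$. Then $i\ge j(u)$, and \eqref{eq:H} applies to $i$. So, almost everywhere on the component,
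\[
D'\le|v-G_i|+|G_i-f|\le(\psi_{j(u)}+g)\rho_i\le(\psi_{j(u)}+g)D.
\]
Let $t$ lie in the component. The number of levels visited in $[s,t]$ is $\log_2(2r(t)/r(s))$. Each contributes at most $\frac13<\frac12\log2$ to $\int_s^t\psi_{j(u)}(u)\dd u$. Integrating $D'/D$ and using $r(s)=D(s)$, we obtain
\begin{equation}\label{eq:excursion}
D(t)^2\le2\,r(t)\,D(s)\,e^{2(\Gamma(t)-\Gamma(s))}.
\end{equation}
Since $D(s)\le D(t)$, this proves the lower bound in \eqref{eq:track} on $O$. Outside $O$, that bound is immediate.

\emph{Step 3: the error made at small radii.} Call $t$ \emph{bad} if $D(t)>4r(t)$. A bad time lies in a component of $O$; let $s$ be its left endpoint. By \eqref{eq:excursion}, $2D(t)\le D(s)e^{2(\Gamma(t)-\Gamma(s))}$. Using $D(t)\ge D(s)$ once more,
\[
D(t)\le D(s)\big(e^{2(\Gamma(t)-\Gamma(s))}-1\big)
=2\int_s^tg(u)D(s)e^{2(\Gamma(u)-\Gamma(s))}\dd u\le2\int_s^tg\,e^{3\Gamma}P.
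\]
Almost everywhere, $|v^+-f|\le|v^+-v|+|v-f|\le r\psi_{j(u)}+D'$. Therefore
\begin{equation}\label{eq:bad}
\int_s^t|v^+-f|\le\frac13\sum_{j\le j(t)}\rho_j+D(t)\le\frac23r(t)+D(t)\le\frac76D(t)\le\frac73\int_s^tg\,e^{3\Gamma}P.
\end{equation}

Now fix any $t\le T$. In each component of $O$ that contains a bad time in $[0,t]$, take the interval from its left endpoint to the supremum of those bad times. By continuity, the inequality between the two ends of \eqref{eq:bad} holds on this interval. These intervals have disjoint interiors and cover all bad times in $[0,t]$. Elsewhere, \eqref{eq:H} gives $|v^+-f|\le gr$. Adding \eqref{eq:I} proves \eqref{eq:sweep}, since $3+\frac73\le6$.

Finally, suppose the levels stop at $J$ and $D(T)\le\rho_J$. Step 1 is unchanged. Every level $i$ or $j(u)$ selected in Steps 2 and 3 is below $J$, so those steps are unchanged too.
\end{proof}

For $\kappa\ge1$ and $R>0$, define the linearization error
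\[
\eta_{\kappa,R}(x)=\sup_{0<\sigma\le R}\ \sup_{|y-x|\le\kappa\sigma}\frac{|F_\sigma(y)-F(x)-DF(x)(y-x)|}{\sigma}.
\]
This function and $\ell_\delta$ are measurable, because $F_\sigma(y)$ is continuous in $(\sigma,y)$.

\begin{lemma}\label{lem:osc}
Assume \eqref{eq:standing}. Whenever $|y-x|\le\sigma$,
\begin{equation}\label{eq:ball}
\avg_{B(y,n\sigma)}|F-F(x)|\le4n\sigma\,\omega_{(n+1)\sigma}(x).
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] In the settings of Theorem~\ref{thm:sobolev}(a) and (b), there is $w\in L^1_{\rm loc}$ such that, for almost every $x$ and all $\kappa\ge1$,
\[
\omega^*(x)+\ell_0(x)+\|DF(x)\|\le w(x),\qquad \sup_R\eta_{\kappa,R}(x)\le C_\kappa w(x),\qquad \lim_{R\to0}\eta_{\kappa,R}(x)=0.
\]
\item[(ii)] For the averaged scheme and $F\in W^{1,1}_{\rm loc}$, we have $\int_B\ell_\delta=o(\log(1/\delta))$ as $\delta\to0$, for every ball $B$.
\end{enumerate}
\end{lemma}

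\begin{proof}
The inclusion $B(y,n\sigma)\subset B(x,(n+1)\sigma)$ and the inequality $(1+1/n)^{n+1}\le4$ give \eqref{eq:ball}. For the averaged scheme, it follows that $\ell_\delta\le4n\sup_{R\ge\delta,\,R>0}\omega_R$.

For smooth $F$, integration along rays from $x$ gives
\[
\omega_R(x)\le\int_0^1\avg_{B(x,\theta R)}\|DF\|\dd\theta=(\phi_R*\|DF\|)(x),
\]
where $\phi_R$ is a probability density supported in $B(0,R)$. Both sides converge in $L^1_{\rm loc}$ under mollification. So for $F\in W^{1,1}_{\rm loc}$, the inequality holds almost everywhere, simultaneously for all $R\in2^{\Z}$. Also $\omega_R\le2^{n+1}\omega_{R'}$ when $R\le R'\le2R$, and $\omega_R(x)\le3c_F(1+|x|)$ when $R\ge1$. Hence, almost everywhere,
\begin{equation}\label{eq:maximal}
\sup_{R\ge\delta,\,R>0}\omega_R(x)\le2^{n+1}\Big(3c_F(1+|x|)+\sup_{R\in2^{\Z}\cap[\delta,1]}(\phi_R*\|DF\|)(x)\Big).
\end{equation}

For (ii), fix $\lambda>0$. The last supremum is at most $\lambda+\sum_R\phi_R*(\|DF\|-\lambda)_+$, and the sum has at most $1+\log_2(1/\delta)$ terms. With $B'$ the unit neighborhood of $B$, we get
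\[
\limsup_{\delta\to0}\frac{1}{\log(1/\delta)}\int_B\ell_\delta\le C_n\int_{B'}(\|DF\|-\lambda)_+.
\]
Now let $\lambda\to\infty$.

For (i), consider first the averaged scheme. With $\delta=0$, the last supremum in \eqref{eq:maximal} is bounded by the Hardy--Littlewood maximal function of $\|DF\|$ over radii at most one. This operator maps $L\log L_{\rm loc}$ into $L^1_{\rm loc}$, and $L^s_{\rm loc}$ into itself for $s>1$~\cite[Chapter~I]{stein}. So $\omega^*$ and $\ell_0$ are locally integrable. Ball averages reproduce affine maps, so the numerator in $\eta_{\kappa,R}(x)$ is at most
\[
(1+\kappa/n)^n\avg_{z\in B(x,(n+\kappa)\sigma)}|F(z)-F(x)-DF(x)(z-x)|.
\]
This is at most $C_\kappa\sigma(\omega^*(x)+\|DF(x)\|)$. It is also $o(\sigma)$ at almost every $x$, by the $L^1$-differentiability of Sobolev functions~\cite[Section~6.1]{eg}.

For the plain scheme, fix $q$ with $n<q<p$. Morrey's inequality~\cite[Section~4.5]{eg} gives, for every matrix $Q$ and $|y-x|\le R$,
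\[
|F(y)-F(x)-Q(y-x)|\le C_{n,q}\,R\,\Big(\avg_{B(x,R)}\|DF-Q\|^q\Big)^{1/q}.
\]
Take $Q=0$ for $R\le1$, and use linear growth at larger distances. The maximal theorem applied to $\|DF\|^q$ then gives $\ell_0\in L^1_{\rm loc}$, and clearly $\omega^*\le\ell_0$. Taking $Q=DF(x)$ shows that $F$ is differentiable at every $L^q$-Lebesgue point of $DF$. Thus $\eta_{\kappa,R}\to0$ almost everywhere, and $\eta_{\kappa,R}\le\kappa(\ell_0+\|DF\|)$. In both cases, take $w=\omega^*+\ell_0+\|DF\|$.
\end{proof}

\begin{lemma}\label{lem:norms}
Let $Q\in L^1([0,t];\R^{n\times n})$ and $\gamma>0$. There is a family of norms $|\cdot|_s$ on $\R^n$, nonincreasing in $s$ and constant on each interval of a finite partition of $[0,t]$, whose operator norms satisfy
\[
\int_0^t\|Q(s)\|_s\dd s\le\int_0^t\spr Q(s)\dd s+\gamma.
\]
\end{lemma}

\begin{proof}
Enumerate the invertible rational matrices as $S_1,S_2,\dots$. For any real matrix $Q_0$, we have $\inf_i\|S_iQ_0S_i^{-1}\|=\spr Q_0$. Indeed, for $\lambda>\spr Q_0$, the inner-product norm $(\sum_{j\ge0}\lambda^{-2j}|Q_0^jx|^2)^{1/2}$ gives $Q_0$ operator norm at most $\lambda$, and rational matrices are dense.

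By dominated convergence, there is $i_0$ such that
\[
\int_0^t\min_{i\le i_0}\|S_iQ(s)S_i^{-1}\|\dd s\le\int_0^t\spr Q(s)\dd s+\frac\gamma2.
\]
The least minimizing index is measurable and takes finitely many values. It therefore agrees with a step function $i(s)\le i_0$ outside a set of arbitrarily small measure. Since $\max_{i\le i_0}\|S_iQS_i^{-1}\|$ is integrable, we can arrange that using $i(s)$ adds at most $\gamma/2$ to the integral. Set $|x|_s=c(s)|S_{i(s)}x|$, with $c(s)>0$ constant on each step. Choose these constants from right to left so that the norms are nonincreasing in $s$. They do not affect operator norms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Consider the sweep starting from $v^{(l)}$, where $l<k$. Apply Lemma~\ref{lem:sweep} to $F(X)$, $v^{(l)}$ and the probes \eqref{eq:probes}, all multiplied by $\eps e^{-at}$. Then $D=\delta_l+E_l$. If $D(t)\le4\rho_j$, then \eqref{eq:E} gives $|X^{(l)}(t)-X(t)|\le4e^{at}\rho_j$, and this radius is at least $\delta$. So \eqref{eq:H} holds with $g=4\eps\ell_\delta(X)$ and $\Gamma=4\Lambda_\delta$.

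Put $P_l(t)=\max_{s\le t}e^{-3\Gamma(s)}E_l(s)$. Since $P\le P_l+\delta_l$, inequality \eqref{eq:sweep} yields
\begin{equation}\label{eq:recursion}
P_{l+1}(t)\le\int_0^t6g\,(P_l+\delta_l).
\end{equation}
We have $P_0\le E_0$, the function $E_0$ is nondecreasing, and $\int_0^t6g\,(6\Gamma)^j/j!=(6\Gamma(t))^{j+1}/(j+1)!$. Induction gives
\[
P_k(t)\le E_0(t)\frac{(6\Gamma(t))^k}{k!}+\sum_{j<k}\delta_j\frac{(6\Gamma(t))^{k-j}}{(k-j)!},
\]
which implies \eqref{eq:main}. For \eqref{eq:factorial}, use $\delta_j\le\delta_0/j!$ and the binomial theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sobolev}]
By linear growth, trajectories starting in a ball remain in a larger ball up to time $T$.

\emph{Parts (a) and (b).} Lemma~\ref{lem:osc}(i), \eqref{eq:compress} and Fubini's theorem show the following for almost every $X_0$: the function $w(X(\cdot))$ is integrable, and $X(s)$ avoids the lemma's exceptional set for almost every $s$. Fix such an $X_0$. Then $\Lambda_0(T)<\infty$, $DF(X(\cdot))$ is integrable, and dominated convergence gives
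\begin{equation}\label{eq:eta}
\lim_{R\to0}\int_0^T\eta_{\kappa,R}(X(s))\dd s=0\quad\text{for every }\kappa.
\end{equation}
If $F$ is Lipschitz and $C^1$, these facts hold for every $X_0$. Theorem~\ref{thm:bound} now gives \eqref{eq:factorial}, and also $D_k(T)\to0$, where $D_k=\delta_k+E_k$.

It remains to prove \eqref{eq:spectral}. The sweep from $v^{(k)}$ uses the radius $\sigma=4e^{as}r(s)$ at time $s$. By \eqref{eq:track}, with $\kappa=e^{2\Gamma(T)}$,
\[
|X^{(k)}(s)-X(s)|\le\kappa\sigma,\qquad \sigma\le12\,e^{aT+3\Gamma(T)}D_k(s).
\]
So for each $R>0$ there is $k_0$ such that $\sigma\le R$ for all $s$ and all $k\ge k_0$. Put
\[
U(s)=\Phi_0^s,\qquad d_k=\eps\,U^{-1}\big(v^{(k)}-F(X)\big),\qquad Q=\eps\,U^{-1}DF(X)\,U.
\]
Both $U$ and $U^{-1}$ are bounded on $[0,T]$. Also $X^{(k)}(s)-X(s)=U(s)\int_0^sd_k$ and $\spr Q=\eps\spr DF(X)$. By the definition of $\eta_{\kappa,R}$, for $k\ge k_0$ and almost every $s$,
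\[
\Big|d_{k+1}(s)-Q(s)\int_0^sd_k\Big|\le C_1\,\eta_{\kappa,R}(X(s))\Big(\delta_k+\int_0^s|d_k|\Big),
\]
where $C_1$ does not depend on $k$ or $R$.

Fix $t$ and $\gamma>0$. Take the norms of Lemma~\ref{lem:norms}, and set $Y_k(s)=\int_0^s|d_k(u)|_u\dd u$. The norms are nonincreasing, so $|\int_0^sd_k|_s\le Y_k(s)$. There are finitely many of them, so each is equivalent to $|\cdot|$ with a common constant. Hence, for $k\ge k_0$,
\[
Y_{k+1}'\le b\,(Y_k+\delta_k),\qquad b(s)=\|Q(s)\|_s+C_2\,\eta_{\kappa,R}(X(s)),
\]
where $C_2$ does not depend on $k$ or $R$. By \eqref{eq:eta}, we may now choose $R$ so that
\[
\bar b:=\int_0^tb\le\int_0^t\spr Q+2\gamma.
\]
Iterate as in \eqref{eq:recursion}, and use $\delta_{k_0+j}\le\delta_0/(j!)^2\le\delta_0e^{1/\gamma}\gamma^j/j!$. This gives
\[
Y_{k_0+l}(t)\le Y_{k_0}(t)\frac{\bar b^{\,l}}{l!}+\sum_{j<l}\delta_{k_0+j}\frac{\bar b^{\,l-j}}{(l-j)!}
\le\big(Y_{k_0}(t)+\delta_0e^{1/\gamma}\big)\frac{(\bar b+\gamma)^l}{l!}.
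\]
The error on $[0,t]$ is at most a constant times $Y_k(t)$, and $(k!/(k-k_0)!)^{1/k}\to1$. So the left side of \eqref{eq:spectral} is at most $\int_0^t\spr Q+3\gamma$. Let $\gamma\to0$.

\emph{Part (c).} Let $\delta=e^{-2ck}$. By Lemma~\ref{lem:osc}(ii) and \eqref{eq:compress}, $\int_B\Lambda_\delta(T)\dd X_0=o(k)$. For each $\theta>0$, we thus have $\Lambda_\delta(T)\le\theta k$ outside a subset of $B$ whose measure tends to zero. Where this inequality holds, \eqref{eq:main} and $k!\ge(k/e)^k$ bound the error by
\[
e^{aT+12\theta k}\big[E_0(T)(24e\theta)^k+e^{(24\theta-2c)k}\big].
\]
For the cold start, $E_0(T)$ is bounded uniformly on $B$. If $\theta$ is small enough in terms of $c$, the last expression is at most $e^{-ck}$ for all large $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
Condition on the earlier sweeps, and consider one probe with sampling ball $B$. Put $\mu=\avg_BF$ and $b=\avg_B|F-\mu|$. By Markov's inequality, each sampled value lies farther than $8b$ from $\mu$ with probability at most $1/8$. So more than half of the values lie within $8b$ of $\mu$, except with probability at most $2^M8^{-M/2}=2^{-M/2}$. By a union bound, this holds for all $KN(J+1)$ probes with the stated probability. We work on that event.

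A value within $8b$ of $\mu$ has a majority ball of radius at most $16b$. The selected value $\hat G$ therefore has one too. Two majorities intersect, so $|\hat G-\mu|\le24b$. For any $z\in\R^n$, we have $|\mu-z|\le\avg_B|F-z|$ and $b\le2\avg_B|F-z|$. Hence
\begin{equation}\label{eq:majority}
|\hat G-z|\le49\avg_B|F-z|\quad\text{for all }z.
\end{equation}

Let $t\in[t_i,t_{i+1})$, and suppose $D(t)=\delta+E_k(t)\le4\rho_j$. Then
\[
|X^{(k)}(t_i)-X(t)|\le e^{at_i}E_k(t_i)+h\|X'\|_{L^\infty}\le e^{at_{i+1}}D(t)\le\sigma_{ij}.
\]
By \eqref{eq:majority} and \eqref{eq:ball}, the probe is within $196\,n\,\sigma_{ij}\,\omega^*(X(t))$ of $F(X(t))$. After multiplication by $\eps e^{-at}$, this is \eqref{eq:H} with $\Gamma=4\hat\Lambda$.

We now run the induction in the proof of Theorem~\ref{thm:bound}, using the finite-level form of Lemma~\ref{lem:sweep}. Its extra hypothesis holds at each step, because the bound already obtained for $E_k$ gives
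\[
\delta+E_k(T)\le\delta+e^{12\hat\Lambda(T)}\big[E_0(T)e^{24\hat\Lambda(T)}+\delta(e^{24\hat\Lambda(T)}-1)\big]\le(E_0(T)+\delta)e^{36\hat\Lambda(T)}\le\rho_J.
\]
With a constant floor, the sum in \eqref{eq:main} is at most $\delta(e^{24\hat\Lambda(t)}-1)$.
\end{proof}

\section{Construction of the Counterexample}\label{app:counter}

The exact flow below preserves volume. Each iterate, however, combines information from two earlier sweeps, and this can collapse an open set onto a set of codimension $m$. A bump of height one around such a set costs arbitrarily little in $W^{1,p}$.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
\emph{Step 1: the field.} Use coordinates $(\tau,u,w,z)\in\R\times\R^m\times\R^m\times\R$. For $i=0,1,2,3$, let $\chi_i=\chi_i(\tau)\ge0$ be smooth, supported in $(i,i+1)$, with integral one. We will construct a bounded continuous $f\in W^{1,p}_{\rm loc}(\R)$, applied to vectors coordinatewise, and a Borel function $H\in W^{1,p}(\R^{2m})$ with $0\le H\le1$. Set
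\[
F(\tau,u,w,z)=\big(1,\ \chi_0u+\chi_1f(w),\ (\chi_0-\chi_2)u,\ -m\chi_0z+\chi_3H(u,w)\big).
\]
This field lies in $W^{1,p}_{\rm loc}$, has linear growth, and has divergence $m\chi_0-m\chi_0=0$. The four stages have disjoint supports in $\tau$. The first is linear. In each of the others, the moving coordinates are driven by coordinates that stay constant. Hence solutions exist and are unique.

Take $\tau_0\in(-1,0)$ and $(u_0,w_0,z_0)\in(0,1)^{2m+1}$. Put
\[
W=w_0+(e-1)u_0,\qquad U=eu_0+f(W),\qquad V=W-U.
\]
The exact solution ends with $z(T)=e^{-m}z_0+H(U,V)$.

The iterate $X^{(1)}$ has the exact clock $\tau_0+t$ and constant $(u,w,z)$. All later iterates also have the exact clock. Let $c_k=\sum_{i\le k}1/i!$. Following $X^{(k+1)}$ through the first three stages gives, for $k\ge2$,
\begin{equation}\label{eq:stages}
W_k=w_0+(c_k-1)u_0,\qquad U_k=c_ku_0+f(W_{k-1}),\qquad V_k=W_k-c_{k-1}u_0-f(W_{k-2}).
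\end{equation}
Here $W_k$, defined for all $k\ge0$, is its $w$-coordinate after the first stage, and $(U_k,V_k)$ is its value of $(u,w)$ after the third. The final $z$-coordinate of $X^{(k+2)}$ is therefore
\[
z_0\sum_{i\le k+1}\frac{(-m)^i}{i!}+H(U_k,V_k).
\]
Let $\mathbb P$ be the uniform law of $(u_0,w_0)$ on $(0,1)^{2m}$. It suffices to arrange that, with probability at least $0.97$, we have $H(U,V)=0$ while $H(U_k,V_k)=1$ for infinitely many $k$.

\emph{Step 2: building blocks.} For $l\ge1$, let $q_l=2^{-l}/(100m)$. Let $\zeta_l$ be the $1$-periodic function equal to $(q_l-|x-q_l|)_+$ on $[0,1]$. For positive integers $N_l$ to be chosen, put
\[
f_l(x)=\frac{\zeta_l(N_lx)}{N_l},\qquad f=\sum_{l\ge1}f_l,\qquad f^{\le l}=\sum_{i\le l}f_i,\qquad S_l=\operatorname{supp}f_l.
\]
We have $\|f_l\|_\infty=q_l/N_l$ and $\|f_l'\|_{L^p(0,1)}=(2q_l)^{1/p}$. So $f$ has the required regularity for any choice of the $N_l$.

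Let $\Omega_l$ be the event that no coordinate of $W$ lies in $S_1\cup\dots\cup S_{l-1}$, and let $\Omega=\bigcap_l\Omega_l$. Each coordinate of $W$ is uniform modulo one. Hence $\mathbb P(\Omega)\ge1-2m\sum_lq_l=0.98$.

\emph{Step 3: inductive choices.} Suppose $N_i$ and widths $b_i>0$ have been chosen for $i<l$. The sets $S_i$ are closed and $W_k\to W$. So there is $K_l\ge l$ such that, on $\Omega_l$ and outside an event of probability $2^{-l}$, no coordinate of any $W_k$ with $k\ge K_l$ lies in $S_1\cup\dots\cup S_{l-1}$. Let $I_l$ be a finite block of consecutive integers starting at $K_l$, long enough that $\mu:=|I_l|\,q_l^m\ge2^l$. Choose $N_l$ so that $N_lc_k\in\Z$ for all $k\le1+\max I_l$, and so large that
\begin{equation}\label{eq:Nl}
\sqrt{2m}/N_l\le2^{-l}b_i\qquad\text{for all }i<l.
\end{equation}

For $k\le1+\max I_l$, the points $N_lW_k$ modulo one are uniform on the $m$-torus and pairwise independent. Indeed, in each coordinate, a pair of them is the image of $(u_0,w_0)$ under an integer matrix with determinant $\pm N_l^2(c_k-c_{k'})\ne0$. Such a matrix preserves Haar measure on the $2$-torus.

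Let $C_k$ be the event that $N_lW_k$ lies in $(0,q_l)^m$ modulo one. Let $C_k'\subset C_k$ be the event that, in addition, some coordinate of $W_{k+1}$ lies in $S_l$. For $k\in I_l$, we have $\mathbb P(C_k)=q_l^m$ and $\mathbb P(C_k')\le2mq_l\cdot q_l^m$. The inequalities of Chebyshev and Markov give
\[
\mathbb P\Big(\sum_{k\in I_l}\mathbf 1_{C_k}\le\frac\mu2\Big)\le\frac4\mu,\qquad
\mathbb P\Big(\sum_{k\in I_l}\mathbf 1_{C_k'}\ge\frac\mu2\Big)\le4mq_l.
\]
Outside these two events, $C_k\setminus C_k'$ occurs for some $k\in I_l$. Thus, on $\Omega_l$ and outside an event of probability at most $6\cdot2^{-l}$, there is $k\in I_l$ with
\[
f^{\le l}(W_{k+1})=0,\qquad f^{\le l}(W_k)=W_k-\beta\quad\text{for some }\beta\in N_l^{-1}\Z^m\cap[0,3]^m.
\]
For this $k$, replacing $f$ by $f^{\le l}$ in \eqref{eq:stages} turns $(U_{k+2},V_{k+2})$ into
\begin{equation}\label{eq:collapse}
\big(c_{k+2}u_0,\ (c_{k+2}-c_{k+1}-c_k)u_0+\beta\big).
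\end{equation}

Let $Z_l$ be the set of all points \eqref{eq:collapse}, as $u_0$ ranges over $[0,1]^m$ and $(k,\beta)$ over its finitely many values. It is a finite union of $m$-dimensional parallelepipeds in $\R^{2m}$. Its $b$-neighborhood has volume $O(b^m)$ as $b\to0$. The function
\[
H_l=\min\big\{1,\ (2-\operatorname{dist}(\cdot,Z_l)/b_l)_+\big\}
\]
therefore satisfies $\|H_l\|_{W^{1,p}}^p=O(b_l^{m-p})$. Since $m>p$, we can choose $b_l$ so that $\|H_l\|_{W^{1,p}}\le2^{-l}$ and $|\operatorname{supp}H_l|\le2^{-l}/100$. This completes the induction.

\emph{Step 4: conclusion.} Set $H=\sup_lH_l$. The finite maxima are bounded in $W^{1,p}$ and increase to $H$, so $H\in W^{1,p}$. By \eqref{eq:Nl}, $\sqrt{2m}\,\|f-f^{\le l}\|_\infty\le b_l/2$. Whenever Step 3 produces an index $k$, the actual point $(U_{k+2},V_{k+2})$ is thus within $b_l/2$ of $Z_l$. So $H=1$ on a whole neighborhood of that point. By the Borel--Cantelli lemma and $K_l\ge l$, this happens for infinitely many $k$, almost surely on $\Omega$.

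The map $(u_0,w_0)\mapsto(U,V)$ is a linear map of determinant $e^m$ followed by two shears. Hence
\[
\mathbb P\big(H(U,V)>0\big)\le e^{-m}\sum_l|\operatorname{supp}H_l|\le0.01.
\]
Together with $\mathbb P(\Omega)\ge0.98$, this proves the theorem.
\end{proof}

\end{document}
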